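# Connecting Approximate Stationary Points of Convex Programs via Curves of Bounded Total Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract**

For differentiable convex programs in $\mathbb R^n$, Knobloch's decomposition oracle minimizes the Euclidean norm of the gradient of the Lagrangian. He showed that this residual need not be quasi-convex. We ask how far its level sets can bend. For fixed nonnegative multipliers, any two points of a level set are joined inside it by a curve of total curvature at most $\pi$, whatever the dimension. If one of the points minimizes the Lagrangian, the length can be kept at most $\sqrt2$ times their distance. Both constants are best possible for $n\ge2$.

We also obtain a sharp bound when the multipliers vary along a segment and both end residuals lie strictly below the level. For $n\ge 2$, Euclidean balls are the only convex bodies whose preimages under convex gradients always obey the bound $\pi$. For the $\ell_1$-ball no finite bound holds.

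**MSC:** 90C25, 47H05, 52A41, 53A04

**Keywords:** convex programming, Lagrangian residual, level sets, total curvature, monotone maps.

## 1 Problem Formulation and Assumptions

Let $n\ge2$, and let $f$, $g_1,\dots,g_m$ and $h_1,\dots,h_p$ be convex and differentiable on $\mathbb R^n$. Their gradients are then continuous. The Jacobians of $g$ and $h$ are denoted by $G$ and $H$. These data define the program

$$(P)\qquad \inf\{f(x): g(x)\le 0,\ h(x)\le 0\}.$$

We need neither solvability of $(P)$ nor a constraint qualification. For $\nu=(\lambda,\mu)\ge0$ put

$$\Phi(x,\nu):=f(x)+\langle\lambda,g(x)\rangle+\langle\mu,h(x)\rangle,\qquad R(x,\nu):=\|\nabla_x\Phi(x,\nu)\|.$$

We call $R$ the *residual*. Unless indicated otherwise, norms are Euclidean, and $B(c,\rho)$ is the closed ball with center $c$ and radius $\rho$.

Knobloch [7] dualizes the constraints $g$ without assuming that $\{h\le0\}$ is bounded. To recognize and cut off multipliers with dual value $-\infty$, his oracle computes a global solution of

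$$(\eta(\lambda))\qquad \eta(\lambda):=\inf\{R(x,\lambda,\mu)^2 : x\in\mathbb R^n,\ \mu\ge0\}.$$

His Example 10 shows that $R$ can fail to be quasi-convex in $x$, even for $\nu=0$. A segment between two points of a level set may therefore leave the set. This suggests the following question.

*How much must a curve turn in order to join two points of a level set of $R$ without leaving it?*

For fixed multipliers, one half-turn always suffices (Theorem 9). Theorem 7 treats varying multipliers. Section 5 shows that the curvature bounds are sharp, and examines other norms, including the $\ell_1$-norm proposed in [7, Section 5].

## 2 Total Curvature Approach

A curve is a continuous map $\gamma:[0,1]\to\mathbb R^n$. The total curvature of a polygon is the sum of the angles between consecutive edge vectors. Passing to an inscribed polygon cannot increase it, and the total curvature $K(\gamma)$ of a curve is the supremum over its inscribed polygons [9]. By this definition $K$ is, like the length, lower semicontinuous under pointwise convergence. Quasi-convexity of a function means that its level sets are connected by curves with $K=0$.

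If $K(\gamma)<\pi$, then

$$\operatorname{len}(\gamma)\,\cos\big(K(\gamma)/2\big)\le\|\gamma(1)-\gamma(0)\|. \tag{1}$$

Indeed, the edge directions of an inscribed polygon lie on a spherical path of length at most $K(\gamma)$. Projecting the edges onto the midpoint of that path gives (1).

For fixed multipliers, mere connectedness of the level sets is not new. It follows from Minty's theory of resolvents [10], and for approximate fixed points of nonexpansive maps it is usually attributed to Bruck. The gradient flow also stays in the level sets. Its length is bounded in terms of $n$ [8], but can be of order $\sqrt n$ times the distance to the solution set [5].

The closest results on curvature that we know are planar. For strongly convex $f$, a level set of $\|\nabla f\|$ is the image of a ball under the gradient of the conjugate function. Chodosh, Jain, Lindsey, Panchev and Rubinstein [2] proved that optimal transport between uniform measures, from a smooth convex planar domain onto a smooth simply connected one, is discontinuous if an arc of the target's boundary has total signed curvature below $-\pi$. The same condition occurs in Kaplan's description of close-to-convex maps [6]. Rakshit and Sen [11] give an analytic characterization of the smooth images of the disk for uniform densities.

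Our bound concerns the unsigned curvature of connecting curves and holds in every dimension. Even in the plane it gives a further obstruction. A thin neighbourhood of a graph with many shallow waves passes the test of [2], but by Theorem 9 it is not a level set.

## 3 Construction of the Connecting Curve

Fix $\nu^0,\nu^1\ge0$ and write

$$\nu^t:=(1-t)\nu^0+t\nu^1,\qquad \Phi_t:=\Phi(\cdot,\nu^t),\qquad \Psi:=\Phi_1-\Phi_0\qquad(0\le t\le1).$$

To cover all norms at once, we prescribe a set $C$ of admissible gradients.

**Assumption 1** *The set $C\subset\mathbb R^n$ is compact and convex. Points $y\ne z$ and a number $r>0$ are given such that $B(q^0,r)\cup B(q^1,r)\subset C$, where $q^0:=\nabla\Phi_0(y)$ and $q^1:=\nabla\Phi_1(z)$.*

This assumption is in force until the end of Section 4.1. Let

$$M:=\max\{\|q-\nabla\Phi_t(x)\| : q\in C,\ t\in[0,1],\ x\in\{y,z\}\}.$$

Denote by $w(x)$ the element of least norm of the compact convex set $\{\nabla\Phi_t(x)-q: t\in[0,1],\ q\in C\}$. This is a variant of the common descent direction of multicriteria optimization [3]. The set depends continuously on $x$ and the element is unique, so $w$ is continuous. The optimality condition for $w(x)$ gives

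$$\langle\nabla\Phi_t(x)-q,\,w(x)\rangle\ge0\qquad\forall q\in C,\ t\in[0,1]. \tag{2}$$

We look for a curve on which $w$ vanishes. For $N\ge2$ and $s\in[0,1]$ consider the system

$$x_0=y,\qquad x_N=z,\qquad x_{i+1}-2x_i+x_{i-1}=s\,w(x_i)\quad(0<i<N). \tag{3}$$

Given a solution, put $v_i:=x_i-x_{i-1}$. We traverse the polygon with a continuous, piecewise linear pair $(x(\tau),v(\tau))$, $0\le\tau\le1$, by alternating two moves:

- On the $i$th edge, $x$ runs from $x_{i-1}$ to $x_i$ while $v=v_i$.
- At an inner vertex, $x=x_i$ while $v$ runs from $v_i$ to $v_{i+1}$.

Define

$$\ell_\tau(q,t):=\langle q-\nabla\Phi_t(x(\tau)),\,v(\tau)\rangle .$$

Note that $\ell_0(q^0,0)=0=\ell_1(q^1,1)$.

**Lemma 2** *For all $q\in C$ and $t\in[0,1]$, the function $\tau\mapsto\ell_\tau(q,t)$ is nonincreasing.*

*Proof.* On an edge, $x$ moves in the fixed direction $v$, and $\nabla\Phi_t$ is monotone. At a vertex, $v$ changes by a nonnegative multiple of $w(x_i)$, and (2) applies. ■

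**Lemma 3** *Every solution of (3) satisfies*

$$0<\|v(\tau)\|\le\frac{\Lambda}{N}\quad\forall\tau,\qquad\text{where }\Lambda:=\frac{M^2}{r^2}\,\|z-y\|.$$

*Proof.* Let $\sigma:=\|v_1\|+\|v_N\|$. For $q\in C$, Lemma 2 gives

$$-M\|v_N\|\le\ell_1(q,0)\le\ell_\tau(q,0)\le\ell_0(q,0)\le M\|v_1\|.$$

The oscillation of $\ell_\tau(\cdot,0)$ on $B(q^0,r)$ is $2r\|v(\tau)\|$. Hence

$$2r\|v(\tau)\|\le M\sigma. \tag{4}$$

In particular $\sigma>0$, because $y\ne z$.

Choose $q^-\in B(q^0,r)$ with $\ell_0(q^-,0)=-r\|v_1\|$, and $q^+\in B(q^1,r)$ with $\ell_1(q^+,1)=r\|v_N\|$. By Lemma 2,

$$\langle q^+-q^--\nabla\Psi(x(\tau)),\,v(\tau)\rangle=\ell_\tau(q^+,1)-\ell_\tau(q^-,0)\ge r\sigma\qquad\forall\tau.$$

Thus $v(\tau)\neq0$. We average this inequality over each edge, sum over the edges and use the convexity of $\Phi_0$ and $\Phi_1$:

$$\begin{aligned}
Nr\sigma&\le\langle q^+-q^-,z-y\rangle-\Psi(z)+\Psi(y)\\
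&\le\langle q^+-\nabla\Phi_1(y),z-y\rangle+\langle\nabla\Phi_0(z)-q^-,z-y\rangle\;\le\;2M\|z-y\|.
\end{aligned}$$

Together with (4), this proves the lemma. ■

**Theorem 4** *For $s=1$ and every $N\ge 2$, system (3) has a solution. Let $\gamma_N$ be its piecewise linear interpolant, with $\gamma_N(i/N)=x_i$. A subsequence converges uniformly to a curve $\gamma$ from $y$ to $z$ with the following properties.*

*(a) For each point $x$ of $\gamma$ there is $t\in[0,1]$ with $\nabla\Phi_t(x)\in C$.*

*(b) $\operatorname{len}(\gamma)\le\Lambda$.*

*(c) If $0\in C$, all functions $\Phi_t\circ\gamma_N$ and $\Phi_t\circ\gamma$ are convex.*

*Proof.* Write $x_i=y+\frac iN(z-y)+\xi_i$. The second difference operator with zero boundary values is invertible, so (3) has the form $\xi=sA(\xi)$ with a continuous map $A$. By Lemma 3 the solutions are bounded uniformly in $s\in[0,1]$. The Leray–Schauder theorem [4, Theorem 11.3] states that $A$ then has a fixed point.

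The curves $\gamma_N$ are $\Lambda$-Lipschitz. The Arzelà–Ascoli theorem yields $\gamma$ and (b). Since $\|w(x_i)\|=\|v_{i+1}-v_i\|\le2\Lambda/N$, the map $w$ vanishes on $\gamma$, which is (a). Finally, Lemma 2 with $q=0$ says that the derivative of $\Phi_t\circ\gamma_N$ is nondecreasing. This gives (c). ■

## 4 Estimation of the Curvature

### 4.1 Nested Caps

Fix a solution of (3) with $s=1$, and let $T(\tau):=v(\tau)/\|v(\tau)\|$. Denote by $\kappa(\tau_1,\tau_2)$ the length of the spherical path $T$ on $[\tau_1,\tau_2]$. At each vertex $T$ follows a shortest arc, so $K(\gamma_N)=\kappa(0,1)$.

**Lemma 5** *Let $B(c,\rho)\subset C$ with $\rho>0$, let $t\in[0,1]$, and put*

$$b(\tau):=\frac{\ell_\tau(c,t)}{\rho\,\|v(\tau)\|}.$$

*If $\tau_1\le\tau_2$, $b(\tau_1)<1$ and $b(\tau_2)>-1$, then $|b|<1$ on $[\tau_1,\tau_2]$ and*

$$\kappa(\tau_1,\tau_2)\le\arcsin b(\tau_1)-\arcsin b(\tau_2).$$

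*Proof.* For unit vectors $e$ we have

$$\ell_\tau(c+\rho e,t)=\rho\|v(\tau)\|\big(\langle e,T(\tau)\rangle+b(\tau)\big).$$

This expression is negative for some $e$ at $\tau_1$, and positive for some $e$ at $\tau_2$. By Lemma 2 it takes both signs at every intermediate $\tau$, which means $|b(\tau)|<1$.

The set of $e$ on which it is nonnegative is the spherical cap with center $T(\tau)$ and angular radius $\frac\pi2+\arcsin b(\tau)\in(0,\pi)$. By Lemma 2 these caps decrease with $\tau$. If one such cap contains another, the angle between their centers is at most the difference of their radii. To see this, follow a great circle from the center of the larger cap through the center of the smaller one, until it leaves the smaller cap. It cannot reach the antipode of its starting point, which lies outside the larger cap.

Summing over a partition of $[\tau_1,\tau_2]$ gives the estimate. ■

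When one ball does not suffice, we pass from ball to ball.

**Lemma 6** *Let $B(c_j,\rho_j)\subset C$ with $\rho_j>0$ for $j=0,\dots,k$, and let $0=t_0\le\dots\le t_k=1$. Suppose that $\|\nabla\Psi\|\le D$ on $\gamma_N$, and that the numbers*

$$\beta_0:=\frac{\|c_0-q^0\|}{\rho_0},\qquad
\beta_j:=\frac{\|c_j-c_{j-1}\|+D(t_j-t_{j-1})}{\rho_j}\ \ (1\le j\le k),\qquad
\beta_{k+1}:=\frac{\|q^1-c_k\|}{\rho_k}$$

*are smaller than $1$. Then $K(\gamma_N)\le\sum_{j=0}^{k+1}\arcsin\beta_j$.*

*Proof.* Let $b_j$ be the function of Lemma 5 for $(c_j,\rho_j,t_j)$. Put $\tau_{-1}:=0$. For $j=0,\dots,k$ let $\tau_j$ be the first $\tau\ge\tau_{j-1}$ with $b_j(\tau)\le0$, and let $\tau_j:=1$ if there is none.

Suppose $\tau_{j-1}<\tau_j$. Then $b_j(\tau_j)\ge0$, and we claim that $b_j(\tau_{j-1})\le\beta_j$. For $j=0$ this follows from $\ell_0(q^0,0)=0$. For $j\ge1$ it follows from $\ell_{\tau_{j-1}}(c_{j-1},t_{j-1})\le0$ and

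$$\ell_\tau(c_j,t_j)-\ell_\tau(c_{j-1},t_{j-1})=\big\langle c_j-c_{j-1}-(t_j-t_{j-1})\nabla\Psi(x(\tau)),\,v(\tau)\big\rangle\le\beta_j\rho_j\|v(\tau)\|.$$

Lemma 5 now gives $\kappa(\tau_{j-1},\tau_j)\le\arcsin\beta_j$.

If $\tau_k<1$, then $b_k(\tau_k)\le0$, while $\ell_1(q^1,1)=0$ implies $b_k(1)\ge-\beta_{k+1}$. Hence $\kappa(\tau_k,1)\le\arcsin\beta_{k+1}$. Adding the estimates completes the proof. ■

### 4.2 Varying Multipliers

**Theorem 7** *Let $\nu^0,\nu^1\ge0$, $R(y,\nu^0)<\varepsilon$ and $R(z,\nu^1)<\varepsilon$. There is a curve $\gamma$ from $y$ to $z$ such that*

$$\min_{0\le t\le1}R(x,\nu^t)\le\varepsilon\quad\text{for every point $x$ of }\gamma \tag{5}$$

*and*

$$K(\gamma)\le\arcsin\frac{R(y,\nu^0)}{\varepsilon}+\arcsin\frac{R(z,\nu^1)}{\varepsilon}+\frac D\varepsilon, \tag{6}$$

*where $D$ is the maximum of $\|G(x)^\top(\lambda^1-\lambda^0)+H(x)^\top(\mu^1-\mu^0)\|$ on $\gamma$. Moreover, every function $\Phi_t\circ\gamma$ is convex, and*

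$$\operatorname{len}(\gamma)\le\left(\frac{\varepsilon+\max\{R(x,\nu^i):x\in\{y,z\},\ i\in\{0,1\}\}}{\varepsilon-\max\{R(y,\nu^0),R(z,\nu^1)\}}\right)^{2}\|z-y\|.$$

*Proof.* For $y=z$ take the constant curve. Otherwise apply Theorem 4 with $C=B(0,\varepsilon)$. This gives everything except (6).

Let $D_N$ be the maximum of $\|\nabla\Psi\|$ on $\gamma_N$. Use Lemma 6 with $c_j=0$, $\rho_j=\varepsilon$ and $t_j=j/k$, where $k>D_N/\varepsilon$. The middle terms add up to $k\arcsin\big(D_N/(k\varepsilon)\big)$, which tends to $D_N/\varepsilon$ as $k\to\infty$. Thus $\gamma_N$ satisfies (6) with $D_N$ in place of $D$. Along the convergent subsequence $D_N\to D$, and lower semicontinuity gives (6). ■

The length estimate involves only data at the two endpoints. If $g$ and $h$ are affine, $D$ does not depend on the curve either.

**Corollary 8** *For every $\lambda\ge0$, the strict level sets of problem $(\eta(\lambda))$ are path-connected. In particular, every strict local minimizer of $(\eta(\lambda))$ is a global minimizer.*

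*Proof.* Let $(y,\nu^0)$ and $(z,\nu^1)$ have the same $\lambda$ and residuals below $\varepsilon'$. Apply Theorem 7 with a slightly smaller level $\varepsilon$. The set

$$\{(\tau,t)\in[0,1]^2: R(\gamma(\tau),\nu^t)<\varepsilon'\}$$

is relatively open. Its section over each $\tau$ is a nonempty interval, by (5) and the convexity of $R$ in $\nu$. A partition of unity gives a continuous selection $t(\tau)$. Joining $0$ to $t(0)$ and $t(1)$ to $1$ within the end sections produces the required path.

A strict local minimizer that is not global would be separated from a better point by a small sphere, on which the residual exceeds the local minimum by a positive amount. This contradicts connectedness. ■

**Remark**

The value $\eta$ is convex on $\mathbb R^m_+$, so this part of [7, Assumption 11] holds automatically. In substance this belongs to the theory of ranges of sums of gradients [1], and the proof is short. Put $a:=(1-t)R(y,\nu^0)+tR(z,\nu^1)$. The gradient inequalities at $y$ and $z$ give $\Phi_t(x)\ge\text{const}-a\|x\|$. For $a'>a$ the function $\Phi_t+a'\sqrt{1+\|\cdot\|^2}$ therefore has a minimizer, and there $\|\nabla\Phi_t\|<a'$. Hence $\sqrt\eta$ is convex, and so is $\eta$.

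### 4.3 Fixed Multipliers

For fixed multipliers the endpoints may lie on the boundary of the level set, even if the set is unbounded.

**Theorem 9** *Let $\Phi$ be a differentiable convex function on $\mathbb R^n$, for instance $\Phi(\cdot,\nu)$ with $\nu\ge0$. Let $\varepsilon>0$ and $S:=\{x:\|\nabla\Phi(x)\|\le\varepsilon\}$. Any $y,z\in S$ are joined by a curve $\gamma$ in $S$ such that $\Phi\circ\gamma$ is quasi-convex and*

$$K(\gamma)\le\alpha:=\arcsin\frac{\|\nabla\Phi(y)\|}{\varepsilon}+\arcsin\frac{\|\nabla\Phi(z)\|}{\varepsilon}\le\pi.$$

*If $z$ minimizes $\Phi$, then $\Phi\circ\gamma$ is nonincreasing and $\operatorname{len}(\gamma)\le\sqrt2\,\|z-y\|$.*

*Proof.* We may assume $y\ne z$. Put $\varepsilon_j:=\varepsilon+1/j$, and apply Theorem 4 with $\Phi_0=\Phi_1=\Phi$ and $C=B(0,\varepsilon_j)$. Choose one of its polygons, $P_j$, on which $\|\nabla\Phi\|\le\varepsilon+2/j$. Lemma 6 with $k=1$, $c_0=c_1=0$, $\rho_0=\rho_1=\varepsilon_j$ and $D=0$ shows that $K(P_j)\le\alpha$ and $K(P_j)<\pi$.

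Suppose first that a subsequence has bounded length. Parametrize it with constant speed and pass to a uniform limit $\gamma$. The limit lies in $S$ and satisfies $K(\gamma)\le\alpha$. Quasi-convexity of $\Phi$ along the curves survives both operations.

Now suppose that $\operatorname{len}(P_j)\to\infty$. We show that the segment from $y$ to $z$ lies in $S$. After passing to a subsequence, the initial directions of $P_j$ converge to a unit vector $e$. Fix $a>0$, and let $\tau_j$ be a parameter at which $P_j$ has covered the length $a$. Below, $x$, $T$, $\kappa$ and $b$ refer to $P_j$.

The rest of $P_j$ has a bounded chord and length tending to infinity. By (1), $\kappa(\tau_j,1)\to\pi$. Consequently $\kappa(0,\tau_j)\to0$, so

$$T(\tau_j)\to e,\qquad x(\tau_j)\to y+ae\in S.$$

Use Lemma 5 for the ball $B(0,\varepsilon_j)$, where $b=-\langle\nabla\Phi(x),T\rangle/\varepsilon_j$. We have $|b|<1$ at both ends, hence everywhere, and

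$$\kappa(\tau_j,1)\le\arcsin b(\tau_j)+\tfrac\pi2 .$$

Therefore $b(\tau_j)\to1$, that is, $\langle\nabla\Phi(y+ae),e\rangle=-\varepsilon$. Since $y+ae\in S$, it follows that $\nabla\Phi(y+ae)=-\varepsilon e$ for every $a>0$.

For arbitrary $x$, monotonicity gives $\langle-\varepsilon e-\nabla\Phi(x),\,y+ae-x\rangle\ge0$. Letting $a\to\infty$, we obtain $\langle\nabla\Phi(x),e\rangle\le-\varepsilon$. As $y,z\in S$, this forces $\nabla\Phi(y)=\nabla\Phi(z)=-\varepsilon e$. The set on which a continuous monotone map on $\mathbb R^n$ takes a given value is convex. So the segment lies in $S$ and can be taken as $\gamma$.

Finally, let $z$ be a minimizer. A quasi-convex function on $[0,1]$ with its minimum at $1$ is nonincreasing. Also $\alpha\le\pi/2$, so (1) gives the length bound. ■

**Remarks**

- For $\Psi=0$, the curvature estimate uses only continuity and monotonicity of $\nabla\Phi$. The bound $K(\gamma)\le\alpha$ therefore holds for every continuous monotone map $F:\mathbb R^n\to\mathbb R^n$ in place of $\nabla\Phi$. This covers the approximate fixed point sets of nonexpansive maps of $\mathbb R^n$.
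- The construction uses both endpoints. It describes the level sets, and we claim no solution method for $(\eta(\lambda))$.

## 5 Sharpness of the Estimates

The upper bounds came from hyperplanes that move through $C$ without crossing inside it. We now show that finite families of disjoint sections of $C$ can in turn be realized by convex functions.

Let $C$ be compact and convex, and let $q^0,q^1\in C$. A *sweep of $C$ from $q^0$ to $q^1$* consists of affine functions $l_1,\dots,l_k$ such that $l_1(q^0)<0<l_k(q^1)$ and

$$q\in C,\quad l_i(q)\le0\quad\Longrightarrow\quad l_{i+1}(q)<0\qquad(1\le i<k). \tag{7}$$

Its polygon $\Gamma$ has the vertices $z_0:=0$ and $z_i:=\nabla l_1+\dots+\nabla l_i$.

**Theorem 10** *Let a sweep and a number $\xi>0$ be given. There are a real-analytic, strongly convex function $f$ with Lipschitz gradient, and points $y,z$ with $\nabla f(y)=q^0$ and $\nabla f(z)=q^1$, such that the following holds for $S:=\{x:\nabla f(x)\in C\}$.*

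*(a) The set $S$ lies within distance $\xi$ of $\Gamma$, and $\|y-z_0\|\le\xi$, $\|z-z_k\|\le\xi$.*

*(b) Every curve $\gamma$ in $S$ from $y$ to $z$ satisfies $K(\gamma)\ge K(\Gamma)-\xi$ and $\operatorname{len}(\gamma)\ge\operatorname{len}(\Gamma)-\xi$.*

*Proof.* Let $u_0:=0$ and $u_i:=l_1+\dots+l_i$. For $\delta>0$ we use the standard smoothing

$$u(q):=\delta\log\sum_{i=0}^k e^{u_i(q)/\delta}+\frac\delta2\|q\|^2 .$$

This function is analytic, and its Hessian lies between two positive multiples of the identity. Its conjugate $f$ has the same properties, and $\nabla f=(\nabla u)^{-1}$. Hence $S=\nabla u(C)$. Put $y:=\nabla u(q^0)$ and $z:=\nabla u(q^1)$. We have

$$\nabla u(q)=\delta q+\sum_i\omega_i(q)z_i,\qquad \omega_i(q):=\frac{e^{u_i(q)/\delta}}{\sum_j e^{u_j(q)/\delta}} .$$

By (7), for $q\in C$ the maximum of $u_i(q)$ is attained at one index or at two consecutive indices. Also by (7), $l_i(q^0)<0<l_i(q^1)$ for all $i$. So the only maximizing index at $q^0$ is $0$, and at $q^1$ it is $k$.

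If $\delta\to0$ and $q^\delta\to q$ in $C$, then $\omega_i(q^\delta)\to0$ for every index that is not maximizing at $q$. Compactness of $C$ now gives (a) for small $\delta$.

Let $e:=q^1-q^0$. Since $\langle e,\nabla l_i\rangle=l_i(q^1)-l_i(q^0)>0$, the function $\langle e,\cdot\rangle$ increases strictly along $\Gamma$. For small $\delta$, a curve in $S$ from $y$ to $z$ meets each hyperplane $\langle e,x-z_i\rangle=0$, $0<i<k$, and the first meeting points occur in order. The $i$th hyperplane meets $\Gamma$ only in $z_i$. Thus these points tend to the $z_i$ as $\delta\to0$, uniformly over all such curves. Together with $y$ and $z$ they form an inscribed polygon, which proves (b). ■

### 5.1 The Euclidean Norm

**Example 11** Every polygon with total curvature below $\pi$ is, after translation, the polygon of a sweep of the unit ball. Let $v_i$ be its edge vectors and $T_i$ their directions. Choose $\pi>\rho_1>\dots>\rho_k>0$ with $\rho_i-\rho_{i+1}>\angle(T_i,T_{i+1})$, and put

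$$l_i(q):=\langle q,v_i\rangle-\|v_i\|\cos\rho_i .$$

The part of the ball where $l_{i+1}\ge0$ is the convex hull of a spherical cap on which $l_i>0$. Hence (7) holds, and we have a sweep from $-T_1$ to $T_k$. By Theorem 10, the constant $\pi$ in Theorem 9 cannot be lowered.

If the total curvature is below $\pi/2$, we may choose $\rho_k>\pi/2$ and $q^1=0$. Then $z$ minimizes $f$. Two edges of equal length, with an angle close to $\pi/2$, show that the constant $\sqrt2$ cannot be lowered either.

Further lower bounds come from zigzags. Let $e_1$ be the first coordinate vector.

**Lemma 12** *Let $a<b$ and $ae_1,be_1\in C$, and let $d\perp e_1$ be a unit vector. Let $\omega:\mathbb R\to\mathbb R$ be continuous and positive on $[a,b]$, with*

$$|\langle d,q\rangle|\le\omega(\langle e_1,q\rangle)\qquad\forall q\in C.$$

*Then there are sweeps of $C$ from $ae_1$ to $be_1$ for which $K(\Gamma)$ is arbitrarily close to $\int_a^b ds/\omega(s)$.*

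*Proof.* Fix $\chi>1$. For small $\delta>0$ put $a_1:=a+\delta$ and $a_{i+1}:=a_i+2\chi\delta\,\omega(a_i)$, and stop at the last index $k$ with $a_k<b$. Define

$$l_i(q):=\langle e_1,q\rangle-a_i+(-1)^i\delta\langle d,q\rangle .$$

Clearly $l_1(ae_1)<0<l_k(be_1)$. Suppose that $l_i(q)\le0\le l_{i+1}(q)$ for some $q\in C$, and let $s:=\langle e_1,q\rangle$. Then

$$a_{i+1}-\delta|\langle d,q\rangle|\le s\le a_i+\delta|\langle d,q\rangle| .$$

Hence $|s-a_i|=O(\delta)$ and $\chi\,\omega(a_i)\le\omega(s)$. By uniform continuity this is impossible for small $\delta$, so (7) holds.

As $\delta\to0$, Riemann sums give $2\chi\delta k\to\int_a^b ds/\omega(s)$. Therefore

$$K(\Gamma)=2(k-1)\arctan\delta\;\longrightarrow\;\chi^{-1}\int_a^b \frac{ds}{\omega(s)} .$$

Letting $\chi\downarrow1$ completes the proof. ■

**Corollary 13** *For any prescribed values of $\varepsilon>0$, $D\ge0$ and the two end residuals in $[0,\varepsilon)$, estimate (6) is best possible among curves satisfying (5). This is already so for one affine constraint.*

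*Proof.* Take $h(x)=-\langle e_1,x\rangle$, $\mu^0=0$, $\mu^1=D$ and $\lambda^0=\lambda^1=0$. Then (5) means

$$\nabla f(x)\in C:=[0,De_1]+B(0,\varepsilon).$$

Write the end residuals as $\varepsilon\sin\alpha_0$ and $\varepsilon\sin\alpha_1$ with $\alpha_0,\alpha_1\in[0,\pi/2)$. Put

$$a:=-\varepsilon\sin\alpha_0,\qquad b:=D+\varepsilon\sin\alpha_1,\qquad \omega(s):=\sqrt{\max\{0,\ \varepsilon^2-\operatorname{dist}(s,[0,D])^2\}}.$$

If $a=b$, there is nothing to prove. Otherwise $\int_a^b ds/\omega(s)=\alpha_0+D/\varepsilon+\alpha_1$, and Lemma 12 and Theorem 10 apply. ■

### 5.2 Other Norms

Total curvature is still measured in the Euclidean metric.

**Theorem 14** *Let $C\subset\mathbb R^n$, $n\ge2$, be compact and convex with nonempty interior. The following are equivalent.*

*(i) For every differentiable convex $f$, any two points of $\{x:\nabla f(x)\in C\}$ are joined in this set by a curve with $K\le\pi$.*

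*(ii) $C$ is a Euclidean ball.*

*Proof.* If $C=B(c,\varepsilon)$, apply Theorem 9 to $f-\langle c,\cdot\rangle$.

Conversely, assume (i). By Theorem 10, every sweep of $C$ has $K(\Gamma)\le\pi$. For each unit vector $e$ choose a maximizer $A(e)$ of $\langle e,\cdot\rangle$ on $C$.

Let $e\ne e'$, and suppose that $A:=A(e)$ and $A':=A(e')$ differ. Take a unit vector $T$ with $\langle T,A-A'\rangle>0$, and put $l_2(q):=\langle T,q-\frac12(A+A')\rangle$. For $0<\delta<l_2(A)$ and $\chi>0$ define

$$l_1(q):=l_2(q)+\chi\langle e',A'-q\rangle+\delta,\qquad l_3(q):=l_2(q)+\chi\langle e,q-A\rangle-\delta .$$

Then $l_1>l_2>l_3$ on $C$ and $l_1(A')<0<l_3(A)$, so this is a sweep from $A'$ to $A$. As $\chi\to\infty$,

$$K(\Gamma)\to\pi-\angle(e',T)+\angle(e,T).$$

Hence $\langle e-e',T\rangle\ge0$ whenever $\langle A-A',T\rangle>0$. So $e-e'$ is a positive multiple of $A-A'$.

Including the case $A=A'$, we have shown that

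$$A(e)-A(e')=\rho(e,e')\,(e-e')\qquad\text{with }\rho(e,e')\ge0 .$$

Three distinct unit vectors are never collinear, so $\rho$ has the same value on all three pairs of any triple. Thus $\rho$ is constant and $A(e)=c+\rho e$ for some $c$. The support function of $C$ is therefore that of $B(c,\rho)$. ■

For the $\ell_1$-norm the required curvature grows with the dimension, even if the endpoints lie well below the level.

**Theorem 15** *Let $0<\theta<1$. If $f$ is differentiable and convex, and $\|\nabla f(y)\|_1\le\theta$, $\|\nabla f(z)\|_1\le\theta$, then $y$ and $z$ are joined in $\{x:\|\nabla f(x)\|_1\le1\}$ by a curve with*

$$K(\gamma)\le2\sqrt n\,\log\frac1{1-\theta}.$$

*The factor $2\sqrt n$ cannot be replaced by a number smaller than $2\sqrt{n-1}$. In particular, for each $n\ge2$ no finite bound holds for all pairs of points in all $\ell_1$-level sets.*

*Proof.* We may assume $y\neq z$. Let $C$ be the $\ell_1$-unit ball and $\Phi_0=\Phi_1=f$. For $\|c\|_1<1$, the set $C$ contains $B\big(c,(1-\|c\|_1)/\sqrt n\big)$. Apply Lemma 6 with $D=0$ to these balls, with centers placed along the two segments from $q^0$ to $0$ and from $0$ to $q^1$. Refining the subdivision and using $\|\cdot\|\le\|\cdot\|_1$, we obtain

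$$K(\gamma_N)\le2\sqrt n\int_0^\theta\frac{ds}{1-s}.$$

Theorem 4 and lower semicontinuity give the upper bound.

For the lower bound use Lemma 12 and Theorem 10 with

$$a=-\theta,\qquad b=\theta,\qquad d=\frac{(0,1,\dots,1)}{\sqrt{n-1}},\qquad \omega(s)=\frac{1-|s|}{\sqrt{n-1}} .$$

The integral equals $2\sqrt{n-1}\,\log\frac1{1-\theta}$. Letting $\theta\uparrow1$ proves the last assertion. ■
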